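# When Does Segmented Compressed Sampling Inherit the Restricted Isometry Property? Counterexamples and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segmented compressed sampling extends a $K\times N$ measurement matrix by cutting it into $M$ column blocks and appending $I$ copies in which the rows of each block are permuted. The extended matrix is known to have the restricted isometry property (RIP) when the original matrix is Gaussian. We ask whether the RIP of order $S$ of the original matrix is enough by itself. It is not, and Toeplitz matrices already give a counterexample. We prove, however, that every matrix passes its RIP on to the extension, up to an explicit term determined by its column sums, once $I$ exceeds a threshold. The threshold has order $\min\{S,M\}$ if one family of permutations must serve all matrices. It has order $\min\{S,M,\log K/\log\log K\}$ if the permutations are drawn independently of the matrix. Both orders are sharp, and neither depends on $N$. For signals spread over the segments, further permutations increase the order of the RIP in proportion to $I$.

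## I. Introduction

Compressed sampling (CS) recovers sparse signals from few linear measurements. The usual sufficient condition for stable recovery is the restricted isometry property (RIP) of the measurement matrix [1], [2]. An analog-to-information converter realizes each row of this matrix by a branch of mixer and integrator (BMI), so every sample has a cost in hardware.

Taheri and Vorobyov [3] obtain more samples than there are BMIs. Each of $K$ integrators is read out on $M$ time segments, and the resulting sub-samples are recombined according to $I$ sets of permutations. They summarize their RIP analysis as an inheritance principle: the extended matrix has the RIP if the original one does. Their theorems assume independent Gaussian entries, in which case each permuted copy is again Gaussian. The later information-theoretic study [4] and the RIP results for block diagonal matrices [5] also assume independent entries. Inheritance under multiplication by a fixed matrix is studied in [6], but that operation does not move the segments relative to one another.

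Sampling waveforms are often structured, and a permuted copy of a structured matrix need not resemble the original. We therefore ask whether the inheritance principle holds for an arbitrary matrix. Our contributions are as follows.

(i) We show that the principle fails for small $I$, and we bound from below the number of permutation sets that it requires. The Gaussian theorems of [3] are not affected.

(ii) We prove upper bounds of the same order for every matrix with the RIP. No randomness, incoherence or bound on the entries is assumed. For large $K$, the bounds are attained by permutations that obey the overlap rules of [3].

(iii) We show that the extension can multiply the order of the RIP by a factor proportional to $I$, provided that no segment holds more than $S$ nonzero entries.

The recombination of sub-samples is a sparse linear map, so the closest earlier tools are those for sparse embeddings. The theorem of Bourgain, Dirksen and Nelson [8] covers general sets, but its sparsity requirement corresponds here to $I$ of order at least $\log^{10}K$. Recent work treats a single subspace, by level-set entropy in [9] and with logarithmic sparsity in [10]. Our problem involves up to exponentially many subspaces, uses permutations without signs, and has a threshold below $\log K$. The quantity $\log K/\log\log K$ also appears in the lower bounds of [11] for sparse subspace embeddings. Our proof borrows the separation of large and small entries and the edge counting of Kahn and Szemerédi [12]. Its conditioning argument follows ideas from Talagrand's control by several points [13] and the planting proof of the spread lemma [14].

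Section II fixes the model and lists the standard facts that we use. Section III gives the counterexamples, Section IV gives the inheritance theorems, and Section V concludes. Proofs are in the appendices.

## II. Background

*Notation and RIP:* All matrices are real, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. The letter $C$ denotes absolute constants that may change between occurrences. The coordinate vectors of $\mathbb R^K$ are $\mathbf e_1,\dots,\mathbf e_K$, and $\mathbf 1$ is their sum. We assume that $K\ge16$, $2\le M\le K$, $2\le S\le N$, and $M$ divides $N$. The restricted isometry constant is
$$\delta_S(\Phi)=\max\big\{\,\big|\|\Phi x\|^2-1\big| : \|x\|=1,\ x \text{ has at most } S \text{ nonzero entries}\big\}.$$
As in the RIP analysis of [3], sparsity refers to the columns of $\Phi$.

*Segmented sampling:* Write $\Phi=(\Phi_1,\dots,\Phi_M)$ with blocks of $N/M$ columns, and split $x=(x_1,\dots,x_M)$ accordingly. A *family* consists of $K\times K$ permutation matrices $P_{im}$, where $1\le i\le I$ and $1\le m\le M$. Put $P_{0m}=\mathrm{Id}$. The normalized extended matrix is
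$$\Phi_e=\frac1{\sqrt{I+1}}\begin{pmatrix}\Phi^{(0)}\\ \vdots\\ \Phi^{(I)}\end{pmatrix},\qquad \Phi^{(i)}=(P_{i1}\Phi_1,\dots,P_{iM}\Phi_M).$$
It has $K_a=IK$ additional rows.

The *graph* of the family joins the sample $r=(i,k)$ to the sub-sample $c=(l,m)$ when $[P_{im}]_{k,l}\ne0$. The family is *admissible* if no two samples share two sub-samples, that is, if the graph has no 4-cycle. This is equivalent to the two conditions in [3, Theorem 1].

A family is *uniform* if the $P_{im}$, $i\ge1$, are independent and uniformly distributed. It is *signed uniform* if their nonzero entries also carry independent random signs.

*Standard facts:*

- **(F1)** If $\delta_S(\Phi)\le1/2$, then $S\log(eN/S)\le CK$ [2, Corollary 10.8].
- **(F2)** The unit sphere of $\mathbb R^d$ has a $1/4$-net of at most $9^d$ points. The largest modulus of a quadratic form on the sphere is at most twice that on the net [15].
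- **(F3)** A sum $X$ of independent hypergeometric variables with $EX\le\bar t\le t$ satisfies $\Pr\{X\ge t\}\le(e\bar t/t)^t$. Independent random signs $\sigma_r$ satisfy $\Pr\{|\sum_r\sigma_rz_r|>t\|z\|\}\le2e^{-t^2/2}$ [16].
- **(F4)** Suppose bins are filled by independently placed balls, or by independent uniform subsets of prescribed sizes. Their loads $X_k$ are negatively associated, so $\Pr\{\max_kX_k<D\}\le\prod_k\Pr\{X_k<D\}$ [17].

## III. Failure of Inheritance

Permutations can turn nearly orthogonal columns into nearly equal ones.

**Example 1:** Let $[\Phi]_{k,j}=\sigma_{j-k}/\sqrt K$ be a Toeplitz matrix of random signs. Such matrices have the RIP [7]. Take $I=1$ with the cyclic shifts of [3, Example 2], so that the $k$-th additional row takes its $m$-th segment from row $k+m-1$ modulo $K$.

In $\Phi^{(1)}$, the last column of segment 1 and the first column of segment 2 agree in at least $K-1$ entries. Hence
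$$\delta_2(\Phi_e)\ge\tfrac12\big(1-2/K-\delta_2(\Phi)\big).$$
The right-hand side tends to $1/2$ when $K\to\infty$ and $\delta_2(\Phi)\to0$.

No admissible design avoids this effect, and neither does randomization. Define
$$D_1=\min\{S,M\},\qquad D_2=\min\Big\{S,\ M,\ \Big\lfloor\frac{\log K}{\log\log K}\Big\rfloor\Big\}.$$

**Theorem 1.** *Let $N\ge KM$ and $I\ge1$. Let $\Phi$ be a $K\times N$ matrix with $\mathbf e_1,\dots,\mathbf e_K$ among its columns.*

*(a) For every admissible family, the columns of $\Phi$ can be ordered so that*
$$\delta_S(\Phi_e)\ge\frac{D_1-1}{I+1}.$$

*(b) Let the family be uniform, or have any distribution on admissible families. There is a nonrandom ordering of the columns for which*
$$\delta_S(\Phi_e)\ge\frac{D_2-1}{I+1}$$
*with probability tending to one as $K\to\infty$, uniformly in the other parameters.*

*Proof:* See Appendix A.

Reordering the columns does not change $\delta_S(\Phi)$. Theorem 1 applies to $\Phi=(\mathrm{Id},G)$, where $G$ has independent $\mathcal N(0,1/K)$ entries. This matrix has the RIP of optimal order [18], yet $\delta_S(\Phi_e)$ can be arbitrarily large.

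A second obstruction does not disappear as $I$ grows.

**Example 2:** Let $K$ be even. Let two columns in different segments be the normalized indicators of complementary halves of the rows. They are orthogonal, but after uniform permutations their expected inner product is $1/2$. Thus $\liminf_{I\to\infty}\delta_2(\Phi_e)\ge1/2$ almost surely.

To describe this effect, let $\Sigma_\lambda$, for an integer $\lambda\ge1$, be the set of unit vectors with at most $\lambda S$ nonzero entries in total and at most $S$ in each segment. In particular, $\Sigma_1$ consists of all $S$-sparse unit vectors. Put
$$B(x)=\frac1K\sum_{m\ne m'}(\mathbf 1^T\Phi_mx_m)(\mathbf 1^T\Phi_{m'}x_{m'}),\qquad \rho_\lambda(\Phi)=\max_{x\in\Sigma_\lambda}\frac{(\mathbf 1^T\Phi x)^2}{K}.$$
Since $\Sigma_\lambda$ is invariant under sign changes of segments, $|B(x)|\le\rho_\lambda(\Phi)$ on $\Sigma_\lambda$.

The term $B$ vanishes if every column sums to zero. It can also be reduced by changing the signs of the rows of $\Phi$ at random, which preserves $\delta_S(\Phi)$. If $\delta_S(\Phi)\le1/2$, then (F2) and (F3) give $\rho_1\le CS\log(eN/S)/K$ with high probability after this change. The matrix $(\mathrm{Id},G)$ satisfies the same bound, because its column sums are ones and standard Gaussian variables.

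## IV. RIP for Arbitrary Sampling Waveforms

We now show that the two obstructions of Section III are the only ones.

### A. Auxiliary Results

Regard the sub-samples as an array $y=(y_1,\dots,y_M)\in\mathbb R^{K\times M}$, with columns $y_m$ and entries $y_c$. For a finite set $\mathcal Y$ of arrays of norm at most one, define
$$\|w\|_*=\max_{y\in\mathcal Y}|\langle w,y\rangle|,\qquad \kappa(\mathcal Y)=\sup_{\alpha}E\,\Big\|\Big(\sum_j\alpha_j\zeta_{jm}\Big)_{m=1}^M\Big\|_* .$$
Here $\alpha$ runs over finite sequences of unit norm, and the $\zeta_{jm}$ are independent and uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_K\}$.

The RIP controls the columns of $\Phi$ when all segments are tested against the same vector. The first lemma transfers this control to independent test vectors.

**Lemma 1.** *(a) If $\delta_S(\Phi)\le1/2$ and $\mathcal Y\subset\{(\Phi_mx_m)_m/\sqrt2: x\in\Sigma_\lambda\}$, then $\kappa(\mathcal Y)\le4\sqrt\lambda$.*

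*(b) If every $y\in\mathcal Y$ has at most $s$ nonzero columns, then $\kappa(\mathcal Y)\le4\sqrt s$.*

*Proof:* See Appendix B.

For the next two lemmas, suppose that every $y\in\mathcal Y$ has at most $s\ge1$ nonzero columns, and that
$$\Lambda\ge\max\Big\{1,\ \kappa(\mathcal Y)^2,\ \frac{\log|\mathcal Y|}K\Big\},\qquad Q=\frac I\Lambda>1,\qquad \gamma=Q^{-1/5}+\frac1I\min\Big\{s,\frac{\log K}{\log Q}\Big\}\le c_0. \tag{1}$$
Here $c_0$ is a sufficiently small absolute constant.

Let $A$ be the $K_a\times KM$ matrix with blocks $P_{im}$, $i\ge1$, so that $Ay$ is the vector of additional samples. Let $\beta_r(y)$ be the largest $|y_c|$ among the sub-samples joined to $r$. Put $a=\lfloor K_a/\sqrt Q\rfloor$.

The key estimate says that any small set of samples is controlled by one sub-sample from each.

**Lemma 2.** *Assume (1), and let the family be signed uniform. With probability at least $1-3K_a^{-4}$, every $y\in\mathcal Y$ and every set $\mathcal R$ of at most $a$ additional samples satisfy*
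$$\|(Ay)_{\mathcal R}\|\le C\big(\|\beta(y)_{\mathcal R}\|+\sqrt{\gamma I}\big).$$

*Proof:* See Appendix C.

This allows us to bound the interference between segments. With $\bar P_{im}=P_{im}-EP_{im}$, put
$$Z(y)=\frac1I\sum_{i=1}^I\sum_{m\ne m'}\langle\bar P_{im}y_m,\bar P_{im'}y_{m'}\rangle .$$

**Lemma 3.** *Assume (1), and let the family be uniform or signed uniform. With probability at least $1-K_a^{-2}$,*
$$\max_{y\in\mathcal Y}|Z(y)|\le C\sqrt\gamma .$$

*Proof:* See Appendix D.

### B. Main Results

**Theorem 2.** *Let $\Phi$ be any $K\times N$ matrix with $\delta_S(\Phi)\le1/2$. Let $0<\epsilon<1$, and suppose that*
$$I\ge C\epsilon^{-10}\lambda,\qquad I\ge C\epsilon^{-2}\min\Big\{\lambda S,\ M,\ \frac{\log K}{\log(I/\lambda)}\Big\}. \tag{2}$$
*For a uniform family, with probability at least $1-K_a^{-2}$,*
$$\big|\|\Phi_ex\|^2-1-B(x)\big|\le\delta_S(\Phi)+\epsilon\qquad\text{for all }x\in\Sigma_\lambda. \tag{3}$$
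*In particular, if $I\ge C(\epsilon^{-10}+\epsilon^{-2}D_2)$, then with the same probability*
$$\delta_S(\Phi_e)\le\delta_S(\Phi)+\rho_1(\Phi)+\epsilon. \tag{4}$$
*For a signed uniform family, both conclusions hold with $B$ and $\rho_1$ replaced by zero.*

*Proof:* See Appendix E.

With more permutation sets, one family serves all matrices.

**Theorem 3.** *Let $0<\epsilon<1$ and $I\ge C\epsilon^{-10}D_1$. With probability at least $1-K_a^{-2}$, a uniform family satisfies (4) simultaneously for all $N$ and all $K\times N$ matrices with $\delta_S(\Phi)\le1/2$.*

*Proof:* See Appendix E.

A uniform family usually violates the overlap rules of [3] in some places. When $K$ is large, these violations can be repaired.

**Theorem 4.** *If $K\ge C((I+1)M)^4$, there is a distribution on admissible families, depending only on $K$, $I$ and $M$, for which the unsigned conclusions of Theorems 2 and 3 hold with probability at least $1-2K_a^{-2}$.*

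*Proof:* See Appendix F.

### C. Discussion

Let $N\ge KM$ and $K\ge C\epsilon^{-2}S\log(eN/S)$. The matrix $(\mathrm{Id},G)$ can then be chosen with $\delta_S+\rho_1\le\epsilon$. By Theorem 1, inequality (4) requires $I+1\ge(D_1-1)/(2\epsilon)$ for a fixed admissible family. For the random families of that theorem and large $K$, it requires $I+1\ge(D_2-1)/(2\epsilon)$.

Thus, for fixed small $\epsilon$, the threshold for uniform families has order $D_2$. In the range of Theorem 4, the thresholds for fixed and random admissible families have orders $D_1$ and $D_2$, respectively. We do not claim that the dependence on $\epsilon$ is optimal.

**Example 3:** Fix $\epsilon$ and let $I\ge C\epsilon^{-10}\log K$. Suppose the columns of $\Phi$ sum to zero, or the family is signed. Condition (2) then allows $\lambda$ proportional to $I$. Any matrix with the RIP of order $S$ therefore yields a near isometry on signals with a constant times $IS$ nonzero entries, at most $S$ per segment. The restriction on each segment is needed, since $\|\Phi_ex\|=\|\Phi x\|$ when $x$ lies in one segment.

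## V. Conclusion

The RIP of a measurement matrix does not by itself pass to its segmented extension. Collisions between permuted columns and nonzero column sums are the only obstructions. The effect of the column sums is explicit and is removed by random signs. Controlling the collisions takes a number of permutation sets of order $\min\{S,M\}$ for a fixed design, and of order $\min\{S,M,\log K/\log\log K\}$ for a random one.

## Appendix A: Proof of Theorem 1

Call the columns $\mathbf e_l$ *spikes*. Suppose that $D\le S$ spikes are mapped to the same coordinate vector in $\Phi^{(1)}$. The corresponding columns of $\Phi_e$ are nonnegative unit vectors with pairwise inner products at least $1/(I+1)$. Testing their normalized sum gives $\delta_S(\Phi_e)\ge(D-1)/(I+1)$. Since $N/M\ge K$, any assignment of spikes to segments is possible.

(a) The sample $(1,1)$ uses sub-samples $(l_m,m)$ with distinct $l_1,\dots,l_M$. Place $\mathbf e_{l_m}$ in segment $m$.

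(b) For a fixed admissible family, assign the spikes to independent uniform segments. They land independently in the rows of $\Phi^{(1)}$. By admissibility, each row has a binomial load with parameters $M$ and $p=1/M$.

For a uniform family, place $\lfloor K/M\rfloor$ spikes in each segment and ignore the others. Each segment occupies an independent uniform subset of the rows. The loads are binomial with $p=\lfloor K/M\rfloor/K$.

In both cases $1/2\le Mp\le1$. A given load is therefore at least $D_2$ with probability at least
$$\binom M{D_2}p^{D_2}(1-p)^M\ge\tfrac14(2D_2)^{-D_2}.$$
Put $d=\log K/\log\log K$. By (F4), the probability that all loads are below $D_2$ is at most
$$\exp\big(-\tfrac14K(2d)^{-d}\big)=\exp\big(-\tfrac14(\tfrac12\log\log K)^d\big)\longrightarrow0 .$$
For a distribution on admissible families, averaging gives a nonrandom assignment with the same bound. ∎

## Appendix B: Proof of Lemma 1

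The vectors $w_m=\sum_j\alpha_j\zeta_{jm}$ are identically distributed, and
$$E(\|w_m\|^2-1)^2=\frac4K\sum_{j<j'}\alpha_j^2\alpha_{j'}^2\le\frac2K.$$
Let $\tilde w_m=w_m$ if $\|w_m\|^2\le2$, and $\tilde w_m=0$ otherwise. Since $t\le2(t-1)^2$ for $t\ge2$, we have $E\|w-\tilde w\|^2\le4M/K\le4$. Hence $E\|w\|_*\le E\|\tilde w\|_*+2$. In case (b), $\|\tilde w\|_*\le\sqrt{2s}$, which proves the claim.

In case (a), let $\phi_j$ be the $j$-th column of $\Phi$ and $m(j)$ its segment. If $\|v\|^2\le2$, any $S$ of the numbers $\langle\phi_j,v\rangle^2$ sum to at most 3. Fewer than $S$ of them exceed $3/S$, so
$$\sum_j\big(\langle\phi_j,v\rangle^2-3/S\big)_+\le3 .$$
The expectation of a sum depends only on the marginal laws of its terms. Therefore
$$2E\|\tilde w\|_*^2\le3\lambda+E\sum_j\big(\langle\phi_j,\tilde w_{m(j)}\rangle^2-3/S\big)_+=3\lambda+E\sum_j\big(\langle\phi_j,\tilde w_1\rangle^2-3/S\big)_+\le6\lambda .$$
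Thus $E\|w\|_*\le\sqrt{3\lambda}+2\le4\sqrt\lambda$. ∎

## Appendix C: Proof of Lemma 2

Only additional samples occur in this appendix and the next. Put
$$\ell(j)=\log(K_a/j),\qquad L=\gamma I\log Q.$$
For small $c_0$, we have $e^{16}\le Q\le I$ and $\gamma I\ge I^{4/5}$. For $1\le j\le a$, the function $j\ell(j)$ is increasing, and
$$\ell(j)\ge\tfrac12\log Q\ge8,\qquad \log K_a\le j\ell(j)\le\tfrac12K_aQ^{-1/2}\log Q. \tag{5}$$

*Step 1: Edge counts.* Call a nonempty set of sub-samples *narrow* if it meets at most $s$ segments. The number of narrow sets of size $b$ is at most
$$\exp\big(4b\,[L+\log_+(K/b)]\big). \tag{6}$$
If $L\ge\log K$ or $b\le\sqrt K$, this follows from $(KM)^b\le K^{2b}$. Otherwise the minimum in (1) equals $s$, and $s\le L<\log K$. The count is then at most $M^s(esK/b)^b$. Here $s\log M\le\log^2K\le3\sqrt K\le3b$ and $\log(es)\le L$, which gives (6).

We claim that, except with probability $K_a^{-7}$, every set $\mathcal R$ of $1\le j\le a$ samples and every narrow set $\mathcal V$ of size $b$ satisfy
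$$\#\{\text{edges between }\mathcal R\text{ and }\mathcal V\}\le20\big[j+(1+L/\ell(j))\,b\big]. \tag{7}$$
Write $t$ for the right-hand side and $\ell=\ell(j)$. There are at most $Ib$ such edges, so we may assume $j<Ib$. Then $\log_+(K/b)\le\ell$.

The edge count is a sum of independent hypergeometric variables with mean $\bar t=jb/K$. Since $L/I\ge Q^{-1/5}\ge e^{-2\ell/5}$,
$$t/\bar t\ge20(L/I)e^\ell/\ell\ge e^{1+\ell/2}.$$
By (F3), a given pair violates (7) with probability at most $e^{-10(j\ell+b\ell+bL)}$. There are at most $e^{2j\ell+4b\ell+4bL}$ pairs of the given sizes. Summing over $j$ and $b$, and using (5), proves the claim.

*Step 2: Reduction to fixed weights.* Let $v=(Ay)_{\mathcal R}\ne0$, and let $v_{(1)}\ge v_{(2)}\ge\cdots$ be its sorted moduli, padded with zeros. Put $J=\lfloor\log_2a\rfloor+1$. For $0\le p<J$, let $\mathcal R_p\subset\mathcal R$ contain the samples with ranks in $[2^p,2^{p+1})$. Define
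$$n_p=\Big\lceil\frac{J2^pv_{(2^p)}^2}{\|v\|^2}\Big\rceil,\qquad \alpha_p=\Big(\frac{2^{-p}}J\sum_{k=0}^{J-1}2^{-|k-p|/4}n_k\Big)^{1/2}.$$
Since $\sum_p2^pv_{(2^p)}^2\le2\|v\|^2$, we have $\sum_pn_p\le3J$. Hence there are at most $\binom{4J}J\le K_a^4$ possible sequences $\alpha$, and each satisfies
$$\sum_p2^p\alpha_p^2\le36,\qquad 0<\alpha_{p+1}\le2^{-3/8}\alpha_p. \tag{8}$$
Also $\alpha_p\ge v_{(2^p)}/\|v\|$, so $\|v\|\le\sum_p\alpha_p\sum_{r\in\mathcal R_p}|v_r|$.

Split the samples $(i,k)$ into two halves according to whether $k\le K/2$. Fix one half and one sequence $\alpha$. Let $\mathcal F$ be the event that (7) holds for all pairs and
$$\sum_p\alpha_p\sum_{r\in\mathcal R_p}\big(\sigma_r(Ay)_r-20\beta_r(y)\big)>C_1\sqrt{\gamma I} \tag{9}$$
for some $y\in\mathcal Y$, signs $\sigma_r$, and disjoint subsets $\mathcal R_p$ of that half with $|\mathcal R_p|\le2^p$.

It suffices to prove $\Pr\mathcal F\le K_a^{-8}$ for an absolute $C_1$. A union bound, (8) and the Cauchy–Schwarz inequality then give $\|v\|\le120\|\beta(y)_{\mathcal R}\|+2C_1\sqrt{\gamma I}$ with the required probability.

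*Step 3: Conditioning.* Suppose that $\Pr\mathcal F>K_a^{-8}$. For each outcome in $\mathcal F$, choose one witness to (9). All expectations in the rest of this appendix are conditional on $\mathcal F$.

For $p=0,1,\dots,J-1$, first reveal the signed set $\mathcal R_p$. Then, for each $r=(i,k)\in\mathcal R_p$ and $m=1,\dots,M$, reveal the $k$-th row of $P_{im}$. Index these row revelations by $t$, and call $p$ their level. Write $\xi_t\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_K\}$ for the revealed row, $m(t)$ for its segment, and $z_t=\alpha_p\sigma_r$.

Let $\nu_t$ be the law of $\xi_t$ given $\mathcal F$ and everything revealed earlier. Let $\mu_t$ be uniform on the vectors $\pm\mathbf e_l$ whose index $l$ has not yet appeared in $P_{im}$. This law is symmetric. Because only one half of the rows is exposed, $\mu_t(\xi)\le1/K$ for all $\xi$.

Put $H_t=\sum_\xi\nu_t(\xi)\log(\nu_t(\xi)/\mu_t(\xi))$ and $\ell_p=\ell(2^p)$. Let $\pi_k$ be the conditional probability of the signed set revealed at level $k$. Any specified record through level $p$ satisfies
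$$\prod_{k\le p}\pi_k\prod_t\nu_t(\xi_t)\le K_a^8\prod_t\mu_t(\xi_t).$$
Indeed, the left side is the probability of that record given $\mathcal F$. The last product is the unconditional probability that the listed rows take the listed values.

There are at most $(2eK_a/2^k)^{2^k}\le\exp(2^{k+1}\ell_k)$ signed sets at level $k$. Thus $E\log(1/\pi_k)\le2^{k+1}\ell_k$. Moreover, $\sum_{k\le p}2^k\ell_k\le4\cdot2^p\ell_p$. Taking logarithms and expectations, and using (5), gives
$$E\sum_{t:\ \mathrm{level}\le p}H_t\le16\cdot2^p\ell_p. \tag{10}$$

Put $q=Q^{1/8}\ge e^2$. Call a value $\xi$ *exceptional* at step $t$ if $\nu_t(\xi)>q/K$. Let $\tilde\xi_t$ equal zero if $\xi_t$ is exceptional, and equal $\xi_t$ otherwise. Let $d_t$ be the mean of $\tilde\xi_t$ under $\nu_t$. Then
$$\nu_t\{\text{exceptional values}\}\le\frac{16H_t}{\log Q},\qquad \|d_t\|^2\le\frac{8qH_t}K. \tag{11}$$

To verify this, put $f=\nu_t/\mu_t$ and write $H_t=\sum_\xi\mu_t(f\log f-f+1)$. The expression in parentheses is always at least $(\sqrt f-1)^2$. On exceptional values it is at least $\frac12f\log q$, which proves the first bound.

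For the second, let $\tilde\nu_t$ be $\nu_t$ with its exceptional masses set to zero. For ordinary and exceptional values alike,
$$(\tilde\nu_t-\mu_t)^2\le\frac{4q}K(\sqrt{\nu_t}-\sqrt{\mu_t})^2.$$
By symmetry, $d_t=\sum_\xi(\tilde\nu_t(\xi)-\mu_t(\xi))\xi$. Hence $\|d_t\|^2\le2\sum_\xi(\tilde\nu_t-\mu_t)^2\le8qH_t/K$.

The part of (9) that contains $Ay$ equals $\sum_tz_t\langle\xi_t,y_{m(t)}\rangle$. We split it according to
$$\xi_t=d_t+(\tilde\xi_t-d_t)+(\xi_t-\tilde\xi_t).$$

*Step 4: The drift.* By (8), $\sum_tz_t^2\|y_{m(t)}\|^2\le36$. The Cauchy–Schwarz inequality, (5), (10) and (11) give
$$E\sum_tz_t\langle d_t,y_{m(t)}\rangle\le6\Big(E\sum_t\|d_t\|^2\Big)^{1/2}\le48\sqrt{IQ^{-3/8}\log Q}\le C\sqrt{\gamma I}.$$

*Step 5: The martingale.* Let $\zeta$ be uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_K\}$. For a convex $\varphi\ge0$ with $\varphi(0)=0$, symmetrization gives, conditionally on the past,
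$$E\varphi(\tilde\xi_t-d_t)\le\tfrac12E\varphi(2\tilde\xi_t)+\tfrac12E\varphi(-2\tilde\xi_t)\le2q\,E\varphi(2\zeta)\le E\varphi(4q\zeta).$$
The variables at the two ends are centered. Subtracting an affine function therefore extends the comparison between them to every convex $\varphi$.

Pad level $p$ with zero increments so that it has exactly $2^pM$ steps. The weight $\alpha_p$ and the segment of each step are then deterministic. Replace the increments $z_t(\tilde\xi_t-d_t)$, from last to first, by independent copies of $4q\alpha_p\zeta$. Each replacement can only increase the expected $\|\cdot\|_*$-norm of the array that they form. Hence
$$E\sum_tz_t\langle\tilde\xi_t-d_t,y_{m(t)}\rangle\le24q\,\kappa(\mathcal Y)\le24Q^{-3/8}\sqrt I\le24\sqrt{\gamma I}.$$

*Step 6: The exceptional edges.* Each exceptional step reveals an edge $(r,c)$. Let $X_p$ count those at level $p$ for which $y_{m(t)}\ne0$. By (10) and (11),
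$$EX_p\le2^p\min\{s,\ 256\,\ell_p/\log Q\}.$$
Put $\Delta_p=1+L/\ell_p$. Since $\ell_p\le\log K+\log I$ and $\log I\le\gamma I$, the definition of $\gamma$ gives
$$\Delta_pEX_p\le C2^p\gamma I. \tag{12}$$
Set $\tau_p=\alpha_p\Delta_p/\sqrt{\gamma I}$. By (5), $\Delta_{p+1}/\Delta_p\le\ell_p/\ell_{p+1}\le2^{1/8}$. Together with (8), this gives $\tau_{p+1}\le2^{-1/4}\tau_p$.

Count the exceptional edges at level $p$ with $|y_c|>\tau$. For $\tau\le\tau_p$, use the bound $X_p$. For $\tau>\tau_p$, apply (7) to $\{r\in\mathcal R_p:\beta_r(y)>\tau\}$ and $\{c:|y_c|>\tau\}$. Integration over $\tau$ yields
$$\sum_{\text{exceptional, level }p}|y_c|\le X_p\tau_p+20\sum_{r\in\mathcal R_p}\beta_r(y)+20\Delta_p\sum_{c:\,|y_c|>\tau_p}|y_c|.$$

Multiply by $\alpha_p$ and sum over $p$. By (8) and (12), the first term has expectation at most $C\sqrt{\gamma I}$. The second is the quantity subtracted in (9). The third equals
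$$20\sqrt{\gamma I}\sum_c|y_c|\sum_{p:\,\tau_p<|y_c|}\tau_p\le140\sqrt{\gamma I}\,\|y\|^2 .$$

Steps 4–6 bound the conditional expectation of the left side of (9) by $C\sqrt{\gamma I}$, with $C$ independent of $C_1$. Taking $C_1>C$ gives a contradiction. ∎

## Appendix D: Proof of Lemma 3

Let $A$ and $A'$ come from independent signed uniform families, and put $W=\max_{y\in\mathcal Y}|\langle Ay,A'y\rangle|$.

*Step 1: Comparison with $W$.* We claim that for every $t\ge0$,
$$E\big(I\max_{\mathcal Y}|Z|-t\big)_+\le E(64W-t)_+. \tag{13}$$
Let $U_m$ be the stack of $\bar P_{1m},\dots,\bar P_{Im}$. These matrices are independent and centered. For a uniform subset $\mathcal T$ of the segments,
$$IZ(y)=4E_{\mathcal T}\Big\langle\sum_{m\in\mathcal T}U_my_m,\sum_{m\notin\mathcal T}U_my_m\Big\rangle .$$
For fixed $\mathcal T$, we may replace the $U_m$ in the second sum by independent copies $U'_m$. The inner product is then a conditional expectation of $\langle\sum_mU_my_m,\sum_mU'_my_m\rangle$. In the signed case, Jensen's inequality proves (13) with 4 in place of 64.

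For the unsigned case, write $X\preceq Y$ if $EF(X)\le EF(Y)$ for all convex $F$. This relation extends to tuples with independent components. It therefore suffices to show $\bar P\preceq4\Xi$, where $P$ is a uniform permutation matrix and $\Xi$ is a signed one.

Let $\Pi$ be an independent uniform involution with $\lfloor K/2\rfloor$ transpositions, and put $T=(\mathrm{Id}-\Pi)P$. Then $E[T\mid P]$ equals $\frac K{K-1}\bar P$ for even $K$ and $\bar P$ for odd $K$. Thus $\bar P\preceq T$. Moreover, $T$ has the law of
$$\sum_{j\le K/2}\sigma_j(\mathbf e_{k_{2j-1}}-\mathbf e_{k_{2j}})(\mathbf e_{l_{2j-1}}-\mathbf e_{l_{2j}})^T,$$
where $(k_j)$ and $(l_j)$ are independent uniform orderings. The independent signs $\sigma_j$ may be inserted because exchanging $l_{2j-1}$ and $l_{2j}$ reverses one term.

Expanding gives four matrices. Each has the law of $\Xi$ with all but $\lfloor K/2\rfloor$ randomly chosen rows set to zero. Averaging over the signs of the deleted rows shows that each is $\preceq\Xi$. Convexity gives $T\preceq4\Xi$, and (13) follows.

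*Step 2: Overlap of the two graphs.* Let $n(\mathcal V)$ count the samples joined to $\mathcal V$ in both graphs. Except with probability $K_a^{-6}$, every narrow set of size $b$ satisfies
$$\min\{a,n(\mathcal V)\}\le75\gamma Ib. \tag{14}$$
To prove this, we may assume $t=75\gamma Ib<a$. Then $b/K\le Q^{-3/10}$ and $1/\gamma\le(K/b)^{2/3}$.

In each permutation set, the two neighborhoods of $\mathcal V$ have at most $b$ elements. Given their sizes, they are independent uniform subsets. Put $h=\gamma I\log(K/b)$. By (F3) with $\bar t=Ib^2/K$,
$$\Pr\{n(\mathcal V)\ge t\}\le(b/K)^{t/3}=e^{-25bh}.$$
Since $L\le10h/3$ and $\log(K/b)\le h$, (6) allows at most $e^{18bh}$ narrow sets. Finally, $bh\ge I^{4/5}\log K\ge\log K_a$. Summing over $b\le K$ proves (14).

*Step 3: A preliminary norm bound.* Since $\log|\mathcal Y|\le K_a/Q$ and $\log K_a\le4K_a^{1/4}\le4K_aQ^{-3/4}$,
$$\log(|\mathcal Y|K_a^4)\le34\gamma a\le a. \tag{15}$$
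Put $v=Ay$ and $u=A'y$. We have $\|\beta(y)\|^2\le I$. By Lemma 2, the $a$ entries of $v$ of largest modulus have squared norm at most $C_2I$, where $C_2\ge1$. All other entries satisfy $v_r^2\le\tau^2=C_2I/a$.

Given the graph, the $v_r$ are independent and $\sum_rEv_r^2\le I$. Using $e^z\le1+2z$ on $[0,1]$, we obtain
$$E\exp\Big(\sum_r\min\{v_r^2/\tau^2,1\}\Big)\le e^{2a}.$$
The sum exceeds $3a$ with probability at most $e^{-a}$. By (15), except with probability $CK_a^{-4}$,
$$\|u\|^2,\ \|v\|^2\le4C_2I\qquad\text{for all }y\in\mathcal Y. \tag{16}$$

*Step 4: Small entries.* Let $\mathcal R$ contain the $a$ largest values of $\omega_r=\min\{|u_r|,|v_r|\}$, with ties broken by index. Outside $\mathcal R$, we have $\omega_r^2\le\|v\|^2/a$. Hence
$$\sum_{r\notin\mathcal R}u_r^2v_r^2\le(\|u\|^2+\|v\|^2)^2/a .$$
Changing the signs of rows of $A$ preserves its law. Given all the moduli, the nonzero products $u_rv_r$ therefore have independent random signs. By (F3), (15) and (16), except with probability $CK_a^{-4}$,
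$$\Big|\sum_{r\notin\mathcal R}u_rv_r\Big|\le C\sqrt\gamma\,I\qquad\text{for all }y\in\mathcal Y.$$

*Step 5: Large entries.* Put $\theta_r=\min\{\beta_r(y),\beta'_r(y)\}$, where $\beta'$ refers to $A'$. Apply (14) to $\{c:y_c^2>t\}$ and integrate over $t$. This gives $\|\theta_{\mathcal R}\|^2\le75\gamma I$.

Apply Lemma 2 to $A$ on $\{r\in\mathcal R:\beta_r\le\beta'_r\}$, and to $A'$ on the rest of $\mathcal R$. We obtain
$$\|\omega_{\mathcal R}\|\le C\big(\|\theta_{\mathcal R}\|+\sqrt{\gamma I}\big)\le C\sqrt{\gamma I}.$$
Consequently, $\sum_{r\in\mathcal R}|u_rv_r|\le\|\omega_{\mathcal R}\|(\|u\|+\|v\|)\le C\sqrt\gamma\,I$.

We have shown that $W\le C_3\sqrt\gamma\,I$ except with probability $CK_a^{-4}$. Also $W\le IM$ always. Take $t=64C_3\sqrt\gamma\,I$ in (13). Markov's inequality gives
$$\Pr\{I\max_{\mathcal Y}|Z|>2t\}\le CM\gamma^{-1/2}K_a^{-4}\le CK_a^{-3}\le K_a^{-2},$$
where the last step uses $K_a\ge Q\ge c_0^{-5}$. ∎

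## Appendix E: Proofs of Theorems 2 and 3

Let $x\in\Sigma_\lambda$ and $y_m=\Phi_mx_m$. Then $\big|\|y\|^2-1\big|\le\delta_S(\Phi)$. For a uniform family, $EP_{im}=\mathbf 1\mathbf 1^T/K$ and $\bar P_{im}y_m\perp\mathbf 1$. Expanding the squares gives
$$\frac1I\sum_{i=1}^I\|\Phi^{(i)}x\|^2=\|y\|^2+B(x)+Z(y).$$
Splitting $x$ into $\lambda$ disjoint $S$-sparse parts shows that $\|\Phi x\|^2\le3\lambda/2$ on $\Sigma_\lambda$. Thus $|B(x)|\le\rho_\lambda(\Phi)\le3\lambda/2$ as well. Including the block $\Phi^{(0)}$, we obtain
$$\big|\|\Phi_ex\|^2-1-B(x)\big|\le\delta_S(\Phi)+|Z(y)|+5\lambda/I. \tag{17}$$
For a signed family, $EP_{im}=0$ and (17) holds without $B$.

*Theorem 2.* At most $(eN/S)^{\lambda S}$ supports are allowed in $\Sigma_\lambda$. Take a $1/4$-net of the unit sphere on each. Let $\mathcal Y$ be the image of their union under $x\mapsto(\Phi_mx_m)_m/\sqrt2$. By (F1) and (F2), $\log|\mathcal Y|\le C\lambda K$.

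By Lemma 1(a), we can take $\Lambda=C\lambda$ and $s=\min\{\lambda S,M\}$ in (1). With a sufficiently large constant in (2), the ratio $\gamma/\epsilon^2$ is below any prescribed absolute constant. Lemma 3, (F2) and (17) then give (3).

For (4), take $\lambda=1$. If $D_2=\min\{S,M\}$, then (2) is immediate. Otherwise $I\ge\log K/\log\log K\ge\sqrt{\log K}$. Hence $\log K/\log I\le4D_2$, and (2) again holds.

*Theorem 3.* Put $s=D_1$. For every choice of $s$ columns, take a $1/4$-net of the unit arrays supported on them. The union $\mathcal Y$ has at most $M^s9^{sK}\le e^{4sK}$ elements. By Lemma 1(b), we can take $\Lambda=16s$.

Lemma 3 and (F2) give $|Z(y)|\le\epsilon\|y\|^2/4$ for every array with at most $s$ nonzero columns. This event does not depend on $\Phi$, and (17) with $\lambda=1$ gives (4). ∎

## Appendix F: Proof of Theorem 4

Put $d=(I+1)M$ and draw a uniform family. For each pair of permutation sets and each pair of segments, the 4-cycles correspond to the fixed points of a uniform permutation. Their expected total number is therefore at most $d^2/4$.

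Two distinct 4-cycles with a common vertex form a subgraph with at most four vertices on each side, at most eight edges, and more edges than vertices. After a random relabeling of the sub-samples in each segment, all $I+1$ permutation sets are independent and uniform. A specified subgraph with $n\le8$ edges is then present with probability at most $(K-8)^{-n}$. The expected number of such intersecting pairs is thus at most $Cd^4/K$.

With probability at least $1/2$, there are at most $d^2$ cycles of length four and they are vertex-disjoint. Condition on this event. This at most doubles the failure probabilities in Theorems 2 and 3.

Remove the cycles one at a time. In the current cycle, choose an edge $rc$ belonging to some $P_{im}$ with $i\ge1$. Choose another edge $r'c'$ of the same permutation so that:

- $r'$ is at distance greater than four from $r$ in the current graph;
- neither $r'$ nor $c'$ belongs to an original 4-cycle or to an earlier exchange.

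These requirements exclude at most $(1+d+d^2)+6d^2<K$ choices. Replace $rc$ and $r'c'$ by $rc'$ and $r'c$. The matrix $P_{im}$ remains a permutation matrix, and the current cycle is destroyed.

A new 4-cycle through exactly one new edge would imply that $r'$ was within distance four of $r$. One through both new edges would need the two deleted edges. Hence no 4-cycle is created, and the final family is admissible.

The exchanges use disjoint vertices, so they change $A$ by a matrix of operator norm at most two. For $x\in\Sigma_\lambda$, the norm $\|\Phi_ex\|$ changes by at most $3/\sqrt I$. By (3), its square changes by at most $C\sqrt{\lambda/I}$. Applying Theorems 2 and 3 with $\epsilon/2$ and enlarging their constants completes the proof. ∎
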